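# Intrinsic Reduced Attitude Formation of Large Random Targets with Unweighted Inter-Agent Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which formations of $n$ reduced attitudes the sign-reversed consensus protocol can produce when only the inter-agent graph may be chosen. Let the $n$ target points be drawn independently from a bounded density that gives positive mass to every open hemisphere. For large $n$, outside an event of exponentially small probability, there is an undirected, unweighted graph on these $n$ agents under which almost every trajectory converges, up to rotation and reflection, to one formation within $e^{-cn}$ of the target. No auxiliary agents are used. The target is reached exactly if the unit gain is replaced by one target-dependent gain function, shared by all links and exponentially close to one. The hemisphere condition is necessary, and for the unit gain the error is optimal up to the constant $c$. The results hold on spheres of every dimension, including the circle. The graphs are dense, and their existence is proved nonconstructively. The proof combines a global analysis of the stable equilibria with a local limit estimate for random graphs at an exponentially small scale.

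## 1 Introduction

Groups of cameras, antennas or satellites often have to arrange their pointing directions in a prescribed pattern. Each direction, or reduced attitude, is a point of the sphere $\mathcal S^2$. The usual controllers store the desired relative positions and feed back the errors. Song, Markdahl, Zhang, Hu and Hong [1] proposed an *intrinsic* alternative, in which all agents run the same parameter-free repulsive rule and the shape emerges from the graph. They proved that an undirected ring leads, from almost all initial states, to an antipodal pair or to a regular polygon on a great circle. The question behind their work is whether a *desired* formation can be obtained by choosing a suitable graph. They expected symmetry to be the key.

Later work followed that expectation. With a gain function common to all links, the regular tetrahedron was treated in [2] and the five Platonic solids in [3]. Beyond the tetrahedron the stability proved there is local, since listing all equilibria becomes intractable. For connected bipartite graphs, the almost global consensus theorem of [4] gives the antipodal formation after a change of signs. General patterns on the circle have been obtained by tuning a real weight [5] or a coupling function [6] on every link. These results leave open how much the graph alone can do.

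There is an obvious limit. There are $2^{n(n-1)/2}$ graphs on $n$ agents, and a shape on $\mathcal S^2$ has $2n-3$ degrees of freedom. A typical shape therefore cannot be approximated much better than $2^{-n/4}$. This paper shows that an accuracy of this exponential order is attained, together with almost global convergence.

Suppose the target points are drawn independently from a bounded density that gives positive mass to every open hemisphere. For large $n$, the following hold with probability at least $1-e^{-cn}$, formations being understood up to rotation and reflection.

1. Some undirected, unweighted graph on the $n$ agents makes the protocol of [1] converge almost globally to a formation within $e^{-cn}$ of the target (Theorem 5.6).
2. With a common gain function as in [2, 3], which depends on the target and is within $e^{-cn}$ of one, the limit is exactly the target (Theorem 6.2).

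For the uniform density, this covers all formations of $n$ agents except a set of exponentially small relative volume. In particular, no symmetry is needed. Theorem 5.7 and Remark 6.3 give the corresponding impossibility results.

Two difficulties have to be overcome. The first is to exclude unwanted stable equilibria without computing them. We link agents at random, with probabilities given by an outer-product rule similar to Hopfield's [7], and show that every graph close to the mean has a single stable formation. The argument uses stress matrices [8] and the rank-deficiency test of low-rank semidefinite programming [9, 10]. Our target has full rank, so that test is complemented by a dimension count.

The second difficulty is to find one such graph whose forces cancel at all agents to exponential accuracy. We use Fourier inversion, as in the enumeration of graphs with given degrees [11, 12] and of regular combinatorial structures [13]. Those problems live on a lattice, while ours does not. Exponentially accurate cancellation is known for independent random numbers and vectors [14, 15], but our $n(n-1)/2$ link forces are built from only $n$ random points. Lemma 5.3, the main technical step, deals with this dependence. It borrows Halász's sumset method [16], the comparison with a lazy random walk from [17], and the stability of approximately additive maps [18].

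Section 2 collects notation and quoted results. Section 3 states the problem and designs the link probabilities. Section 4 proves almost global convergence. Sections 5 and 6 treat the unit gain and the common gain function, and Section 7 concludes. Four lemmas are proved in Appendix A.

## 2 Notations and preliminaries

Fix $d\ge2$. Let $\mathcal S$ be the unit sphere of $\mathbb R^d$ and $\sigma$ its uniform probability measure. Reduced attitudes correspond to $d=3$. The agents are indexed by $\mathcal V=\{1,\dots,n\}$.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. For a family $u=(u_i)_{i\in\mathcal V}$ of scalars or vectors and a symmetric $n\times n$ matrix $M$, put
$$\langle u\rangle=\frac1n\sum_iu_i,\qquad \|u\|_2=\frac{|u|}{\sqrt n},\qquad \|u\|_\infty=\max_i|u_i|,$$
$$(Mu)_i=\sum_jM_{ij}u_j,\qquad M[u]=\frac1n\sum_{i,j}M_{ij}\,u_i\cdot u_j .$$
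Products of families are taken agent by agent, and a $d\times d$ matrix acts on each $u_i$. The distance from $w\in\mathbb R^k$ to $2\pi\mathbb Z^k$ is $\|w\|_{\mathbb T}$.

The *formation* of $\mathbf p\in\mathcal S^n$ is $\mathcal M(\mathbf p)=\{R\mathbf p:R\in O(d)\}$. A set is *almost globally asymptotically stable* if it is asymptotically stable and attracts all initial states outside a null set. A *second-order critical point* is a critical point with positive semidefinite Hessian.

**Lemma 2.1.** *Let $V$ be a polynomial function on $\mathcal S^n$ whose second-order critical points are all global minimizers. Then the set of minimizers is almost globally asymptotically stable for the flow of $-\nabla V$.*

*Proof.* The function $V$ has finitely many critical values, so its set of minimizers is asymptotically stable. Every trajectory converges to a critical point [19]. The initial states converging to critical points with a negative Hessian direction form a null set, by the stable manifold argument of [20] applied to the time-one map. ∎

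**Lemma 2.2 (quoted results).**

(a) (Brascamp–Lieb [21]) *If a probability density on a convex set is proportional to $e^{-U}$ with $\nabla^2U\succeq bI$, $b>0$, then $\operatorname{Var}g\le b^{-1}\mathbb E|\nabla g|^2$.*

(b) (Chatterjee [22]) *Let $g$ be a polynomial of a standard Gaussian vector, with variance $s^2>0$. Its total variation distance from the normal law with the same mean and variance is at most $2\sqrt5\,s^{-2}(\mathbb E|\nabla g|^4)^{1/4}(\mathbb E\|\nabla^2g\|^4)^{1/4}$.*

(c) (Hanson–Wright, see [23]) *Let $k$ have independent centered entries in $[-1,1]$ of variance $\theta>0$, and let $\Pi$ be an orthogonal projection of rank $s$. Then $\mathbb P(|\Pi k|^2\le\theta s/4)\le2e^{-cs}$, where $c>0$ depends only on $\theta$.*

(d) (Raikov–Kneser [24]) *For nonempty compact subsets $J,J'$ of a circle of total length one, $\operatorname{length}(J+J')\ge\min\{1,\operatorname{length}J+\operatorname{length}J'\}$.*

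## 3 Problem formulation and graph design

### 3.1 Intrinsic formation of a random target

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with adjacency matrix $A$ and neighbor sets $\mathcal N_i$. For a polynomial gain $f$, consider
$$\dot\Gamma_i=-(I-\Gamma_i\Gamma_i^\top)\sum_{j\in\mathcal N_i}f(\Gamma_i\cdot\Gamma_j)\,\Gamma_j,\qquad i\in\mathcal V. \tag{1}$$
For $d=3$ this is the closed loop under the angular velocities $\omega_i=-\sum_{j\in\mathcal N_i}f(\Gamma_i\cdot\Gamma_j)\,\Gamma_i\times\Gamma_j$. The unit gain $f=1$ gives the protocol of [1]. For $d=2$ it gives the repulsive Kuramoto model. System (1) commutes with $O(d)$, so it cannot distinguish mirror images.

**Assumption 3.1.** The probability measure $\mu$ has a bounded density with respect to $\sigma$ and gives positive mass to every open hemisphere.

*Formation problem:* given a target $\mathbf p=(p_1,\dots,p_n)$ drawn from $\mu^n$, find $\mathcal G$ such that $\mathcal M(\mathbf p^*)$ is almost globally asymptotically stable, with $\mathbf p^*$ as close to $\mathbf p$ as possible.

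Assumption 3.1 is in force throughout. The positive constants $c,C$ depend only on $d$ and $\mu$ and may change from line to line, and $n$ is taken sufficiently large.

Two consequences of the bounded density are used repeatedly. First, a polynomial that vanishes on a set of positive $\mu$-measure vanishes on $\mathcal S$. Second, for a unit vector $e$ and measurable $J\subset\mathbb R$,
$$\mu\{x:e\cdot x\in J\}\le C(\operatorname{length}J)^{1/3}. \tag{2}$$
This is Hölder's inequality, because the density of $e\cdot x$ under $\sigma$ is proportional to $(1-s^2)^{(d-3)/2}$, which lies in $L^{3/2}$.

System (1) is the negative gradient flow of
$$V(\mathbf\Gamma)=\sum_{\{i,j\}\in\mathcal E}F(\Gamma_i\cdot\Gamma_j),\qquad F'=f.$$
At a state $\mathbf\Gamma$ define
$$B_{ij}=\frac1nA_{ij}f(\Gamma_i\cdot\Gamma_j),\qquad \lambda_i=-\Gamma_i\cdot(B\mathbf\Gamma)_i,\qquad S=B+\operatorname{diag}\lambda .$$
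Differentiation along geodesics gives, for every tangent vector $v$,
$$\nabla V=nS\mathbf\Gamma,\qquad \big|n^{-2}\nabla^2V(v,v)-S[v]\big|\le2\max_{[-1,1]}|f'|\;\|v\|_2^2. \tag{3}$$

### 3.2 Link probabilities

Let $\mu_n$ be the empirical measure of $\mathbf p$. Write $W_1(\mu_n,\mu)$ for the supremum of $\int g\,d(\mu_n-\mu)$ over 1-Lipschitz functions $g$. Put
$$\kappa=\tfrac12\min_{|e|=1}\int(e\cdot x)_+\,d\mu>0,$$
and suppose $W_1(\mu_n,\mu)\le\kappa$. Then $\langle(e\cdot p)_+\rangle\ge\kappa$ for all unit $e$, and hence $\langle pp^\top\rangle\succeq\kappa^2I$.

The convex set $\{\langle sp\rangle:s\in[0,1]^n\}$ has support function $\langle(e\cdot p)_+\rangle$, so it contains the ball of radius $\kappa$. Choose $s\in[0,1]^n$ with $\langle sp\rangle=-\kappa\langle p\rangle$, and put $\alpha_i=(s_i+\kappa)/4$. Then
$$\kappa/4\le\alpha_i\le1/2,\qquad \langle\alpha p\rangle=0,\qquad \Sigma:=\langle\alpha pp^\top\rangle\succeq\tfrac14\kappa^3I.$$
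With $\delta=\kappa^3/8$, define $Q=(q_{ij})$, including its diagonal, by
$$q_{ij}=\alpha_i\alpha_j\big(1-\delta\,p_i^\top\Sigma^{-1}p_j\big)\in[\kappa^2/32,\,3/8]. \tag{4}$$
For any family $u$,
$$\tfrac1n(Q\mathbf p)_i=-\delta\alpha_ip_i,\qquad \tfrac1nQ[u]=|\langle\alpha u\rangle|^2-\delta\,|\langle\alpha up^\top\rangle\Sigma^{-1/2}|^2. \tag{5}$$
By weighted least squares, the matrix $\bar S=Q/n+\delta\operatorname{diag}\alpha$ satisfies, for $u\in(\mathbb R^d)^n$,
$$\bar S[u]=|\langle\alpha u\rangle|^2+\delta\min_{T\in\mathbb R^{d\times d}}\langle\alpha|u-Tp|^2\rangle. \tag{6}$$

The *random graph* of the target joins each pair $i<j$ independently with probability $q_{ij}$. For a unit vector $x\in\mathbb R^n$, Hoeffding's inequality gives $\mathbb P(|x^\top(A-\mathbb EA)x|>\tau)\le2e^{-\tau^2}$. A $1/4$-net with at most $9^n$ points, together with $\|\mathbb EA-Q\|\le1$, yields
$$\mathbb P\big(\|A-Q\|>2\tau+1\big)\le2\cdot9^ne^{-\tau^2}. \tag{7}$$

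**Definition 3.2.** For $0<\eta\le\kappa$, the triple $(\mathbf p,A,f)$ is *$\eta$-admissible* if
$$W_1(\mu_n,\mu)\le\eta,\quad \|A-Q\|\le\eta n,\quad \|(A-Q)\mathbf p\|_\infty\le\eta n,\quad \|f-1\|_{C^1[-1,1]}\le\eta.$$

## 4 Almost global convergence

This section shows that an admissible triple has only one stable formation. We first locate all second-order critical points, and then prove convexity near the target.

**Lemma 4.1.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. For an $\eta$-admissible triple, every second-order critical point $\mathbf\Gamma$ of $V$ satisfies $\|\mathbf\Gamma-R\mathbf p\|_\infty\le\varepsilon$ for some $R\in O(d)$.*

*Proof.* Take a sequence of counterexamples with $\eta\to0$. We pass to subsequences without further mention. We have
$$|B_{ij}|\le2/n,\qquad \|S\|\le4,\qquad \|B-Q/n\|\le2\eta.$$
By (3), $S\mathbf\Gamma=0$ and
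$$S[v]\ge-2\eta\|v\|_2^2\quad\text{for all tangent }v. \tag{8}$$
Moving a single agent gives $\lambda_i\ge-2\eta$.

By (4), $-(Q\mathbf\Gamma)_i/n$ equals $\alpha_i$ times the value at $p_i$ of the affine map
$$x\mapsto\delta\langle\alpha\Gamma p^\top\rangle\Sigma^{-1}x-\langle\alpha\Gamma\rangle.$$
These maps have bounded coefficients, so we may assume that they converge to an affine map $\ell$. Since $\lambda_i\Gamma_i=-(B\mathbf\Gamma)_i$,
$$\big\|\lambda-\alpha|\ell(p)|\big\|_2\to0. \tag{9}$$

*Step 1: $\ell\ne0$.* For an affine map $g:\mathbb R^d\to\mathbb R^d$, let $v^g_i=(I-\Gamma_i\Gamma_i^\top)g(p_i)$. On the $(d^2+d)$-dimensional space of such maps, we may assume that the quadratic forms $\langle\alpha|v^g|^2\rangle$ and the linear maps $\langle\alpha v^g\rangle$ converge.

If $g,g'$ are in the kernel of the limiting form, then $\langle|g(p)\wedge g'(p)|\rangle\to0$. Thus $g\wedge g'$ vanishes $\mu$-almost everywhere, hence on $\mathcal S$. Evaluation at any point of $\mathcal S$ therefore has rank at most one on this kernel. Evaluating at $d+1$ affinely independent points shows that the kernel has dimension at most $d+1$.

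The limiting linear map has a kernel of dimension at least $d^2>d+1$. So there is $g$ such that $\langle\alpha v^g\rangle\to0$, while $\langle\alpha|v^g|^2\rangle=\langle\alpha\,v^g\cdot g(p)\rangle$ has a positive limit. It follows that $\langle\alpha v^gp^\top\rangle$ stays away from zero. If $\ell=0$, then (5), (9) and the boundedness of $v^g$ give $\limsup S[v^g]<0$, contrary to (8).

*Step 2: the least eigenvalue of $S$ tends to zero.* Otherwise there are scalar families $z$ with $\|z\|_2=1$ and $Sz=-\tau z$, where $\tau\ge\tau_0>0$. The equation $(\lambda_i+\tau)z_i=-(Bz)_i$ shows that $\|z\|_\infty$ is bounded. Assume that $\langle\Gamma\Gamma^\top\rangle$ converges.

Case 1: the limit has a unit null vector $e$. The tangent vector $v_i=z_i(I-\Gamma_i\Gamma_i^\top)e$ satisfies $\|v-ze\|_2\to0$. Hence $S[v]\le-\tau_0+o(1)$, contrary to (8).

Case 2: the limit is positive definite. The $d$ coordinate families of $\mathbf\Gamma$ lie in $\ker S$ and are orthogonal to $z$. Together with $z$ they span a $(d+1)$-dimensional space on which $S[u]\le0$ and $\|u\|_\infty/\|u\|_2$ is bounded. This space contains $u$ with $\|u\|_2=1$ and $\langle\alpha up\rangle=0$. By (5) and (9),
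$$0\ge S[u]\ge\langle\alpha|\ell(p)|u^2\rangle-o(1).$$
For any $s>0$, the average on the right is at least
$$\tfrac14\kappa s\big(1-\|u\|_\infty^2\,\mu_n\{|\ell|\le s\}\big).$$
Since $\mu\{\ell=0\}=0$ by Step 1, this has a positive lower limit when $s$ is small, a contradiction.

*Step 3: conclusion.* Step 2 gives $S[\mathbf p]\ge-o(1)$. Diagonal matrices contribute equally at $\mathbf\Gamma$ and $\mathbf p$, and $\bar S[\mathbf p]=S[\mathbf\Gamma]=0$. Therefore
$$\bar S[\mathbf\Gamma]=S[\mathbf\Gamma]-S[\mathbf p]+o(1)\le o(1).$$
By (6), $\|\mathbf\Gamma-T\mathbf p\|_2\to0$ for some bounded matrices $T$. Their limit $R$ satisfies $|Rx|=1$ for $\mu$-almost all $x$, so $R\in O(d)$.

Now $|(B(\mathbf\Gamma-R\mathbf p))_i|\le2\|\mathbf\Gamma-R\mathbf p\|_2$, and admissibility gives $|(B\mathbf p)_i+\delta\alpha_ip_i|\le2\eta$. Thus $\lambda_i\Gamma_i=\delta\alpha_iRp_i+o(1)$ uniformly in $i$. As $\lambda_i\ge-2\eta$, we get $\|\mathbf\Gamma-R\mathbf p\|_\infty\to0$, contrary to the choice of the sequence. ∎

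**Lemma 4.2.** *There is $\varepsilon_0>0$ such that the following holds for $\eta$-admissible triples with $\eta$ small. If $\|\mathbf\Gamma-\mathbf p\|_\infty\le\varepsilon_0$, and $v$ is tangent at $\mathbf\Gamma$ and orthogonal to $\Omega\mathbf\Gamma$ for every skew-symmetric $\Omega$, then $\nabla^2V(v,v)\ge cn|v|^2$.*

*Proof.* Write $v=T\mathbf p+w$, with $T$ the minimizer in (6). Then $|T|\le C\|v\|_2$ and $\|w\|_2^2\le C\bar S[v]$. Tangency gives $|v_i\cdot p_i|\le\varepsilon_0|v_i|$. The form $\int(x^\top Mx)^2d\mu$ is positive definite on symmetric matrices $M$. Hence, for small $\eta$,
$$c|T+T^\top|\le\|p\cdot Tp\|_2\le\|w\|_2+\varepsilon_0\|v\|_2.$$
With $\Omega=(T-T^\top)/2$, orthogonality yields
$$\|v\|_2\le\|v-\Omega\mathbf\Gamma\|_2\le C\|w\|_2+C\varepsilon_0\|v\|_2.$$
For small $\varepsilon_0$ this gives $\bar S[v]\ge c\|v\|_2^2$. Admissibility implies $\|S-\bar S\|\le C(\varepsilon_0+\eta)$, and (3) completes the proof. ∎

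**Theorem 4.3.** *There is $\eta_0>0$ such that, for every $\eta_0$-admissible triple, system (1) has an almost globally asymptotically stable formation of equilibria $\mathcal M(\mathbf p^*)$ with*
$$|\mathbf p^*-\mathbf p|\le\frac Cn|\nabla V(\mathbf p)|.$$

*Proof.* Let $\varepsilon$ be a small multiple of $\varepsilon_0$, and choose $\eta_0$ so that both lemmas apply. Take states $\mathbf\Gamma,\mathbf\Gamma'$ within $\varepsilon$ of $\mathbf p$ in $\|\cdot\|_\infty$, with $\mathbf\Gamma$ critical. Let $R\in O(d)$ minimize the Riemannian distance from $R\mathbf\Gamma$ to $\mathbf\Gamma'$. Then $\|R\mathbf p-\mathbf p\|_2\le C\varepsilon$, so $\|R-I\|\le C\varepsilon$. The shortest geodesic from $R\mathbf\Gamma$ to $\mathbf\Gamma'$, parametrized on $[0,1]$, therefore stays within $\varepsilon_0$ of $\mathbf p$.

Its velocity $v$ is initially orthogonal to the infinitesimal rotations. It remains so, because angular momentum is constant along each great circle. Integrating Lemma 4.2 gives $\nabla V(\mathbf\Gamma')\cdot v\ge cn|v|^2$, and hence
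$$|R\mathbf\Gamma-\mathbf\Gamma'|\le\frac Cn|\nabla V(\mathbf\Gamma')|. \tag{10}$$
By Lemma 4.1 and (10), all second-order critical points lie in one formation. That formation contains a global minimizer, so Lemma 2.1 applies. Taking $\mathbf\Gamma'=\mathbf p$ in (10) gives the bound. ∎

This already provides an explicit design of moderate accuracy, for which the target need not be random.

**Corollary 4.4.** *Let $f=1$, let $n$ be large, and let $\mathbf p$ be any target with $W_1(\mu_n,\mu)\le\eta_0$. With probability at least $1-e^{-cn}$, its random graph has an almost globally asymptotically stable formation $\mathcal M(\mathbf p^*)$ with $\|\mathbf p^*-\mathbf p\|_2\le C/\sqrt n$.*

*Proof.* With that probability, $\|A-Q\|\le5\sqrt n$ by (7), and $\|(A-Q)\mathbf p\|_\infty\le\eta_0n$ by Hoeffding's inequality. By (5), $|\nabla V(\mathbf p)|\le|(A-Q)\mathbf p|\le5n$. Apply Theorem 4.3. ∎

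## 5 Formation with the unit gain

In this section $f=1$. By Theorem 4.3, it suffices to find an admissible graph for which $\nabla V(\mathbf p)$ is exponentially small. Such graphs are rare, but we show that they are more likely than a failure of the bound $\|A-Q\|\le\eta n$.

Suppose $W_1(\mu_n,\mu)\le\kappa$. For the random graph put
$$Y_i=\sum_{j\ne i}(A_{ij}-q_{ij})p_j.$$
By (5), $\nabla V(\mathbf p)$ is the tangential part of $Y$. For $\xi\in(\mathbb R^d)^n$ define
$$t_{ij}(\xi)=\xi_i\cdot p_j+\xi_j\cdot p_i,\qquad\text{so that}\qquad \xi\cdot Y=\sum_{i<j}(A_{ij}-q_{ij})\,t_{ij}(\xi).$$
All $t_{ij}$ vanish on $\mathcal R=\{\Omega\mathbf p:\Omega^\top=-\Omega\}$. Hence $Y$ lies in $\mathcal H=\mathcal R^\perp$. Moreover,
$$cn|\xi|^2\le\sum_{i<j}t_{ij}(\xi)^2\le2n|\xi|^2,\qquad\xi\in\mathcal H. \tag{11}$$
For the lower bound, note that $M=\sum_i\xi_ip_i^\top$ is symmetric when $\xi\in\mathcal H$. Thus
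$$\sum_{i,j}t_{ij}^2=2\sum_{i,j}(\xi_i\cdot p_j)^2+2\operatorname{tr}M^2\ge2\kappa^2n|\xi|^2,$$
and the diagonal terms contribute at most $4|\xi|^2$.

The characteristic function of $Y$ is $\varphi(\xi)=\prod_{i<j}\varphi_{ij}(t_{ij}(\xi))$, where $\varphi_{ij}$ is that of $A_{ij}-q_{ij}$. Since $|\varphi_{ij}(t)|^2=1-2q_{ij}(1-q_{ij})(1-\cos t)$,
$$|\varphi_{ij}(t)|\le\psi(t):=1-\theta+\theta\cos t\le e^{-a\|t\|_{\mathbb T}^2},\qquad \theta=\frac{\kappa^2}{64},\quad a=\frac{2\theta}{\pi^2}. \tag{12}$$
Fix $\rho\in(0,1]$, depending only on $\kappa$, such that on $[-\rho,\rho]$
$$-(\log|\varphi_{ij}|)''\ge\theta/2,\qquad |\varphi_{ij}(t)|\ge e^{-t^2}.$$
The main contribution to the inversion integral comes from
$$\mathcal K=\{\xi\in\mathcal H:|t_{ij}(\xi)|\le\rho\text{ for all }i<j\},\qquad Z=\int_{\mathcal K}|\varphi|.$$
The next four lemmas are proved in Appendix A.

**Lemma 5.1.** *$Z\ge cn^{-dn/2}$ and $\int_{\mathcal K}\operatorname{Re}\varphi\ge cZ$.*

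The remaining frequencies are tested against a small fixed fraction of the agents. Put $\gamma=1/25$ and $r=2d+2$. Fix $\varepsilon_1>0$ with
$$(d/2+\gamma)\big(1-(2r+1)\varepsilon_1\big)\ge(d+\gamma)/2. \tag{13}$$
Let $m=\lfloor\varepsilon_1n\rfloor$, and let $P$ be the matrix with rows $p_1^\top,\dots,p_m^\top$.

**Lemma 5.2.** *There is $c_1>0$ such that, with probability at least $1-e^{-m}$,*
$$\|P\zeta\|_{\mathbb T}^2\ge c_1m\min\{1,|\zeta|^2\}\qquad\text{for all }\zeta\in\mathbb R^d\text{ with }|\zeta|\le e^m. \tag{14}$$

Call $\xi$ *nearly linear* if some $T\in\mathbb R^{d\times d}$ satisfies
$$\sum_{u\le m}\min\{1,|\xi_u-Tp_u|^2\}\le\sqrt n. \tag{15}$$
Put $L=e^{\beta n}$. In the next two lemmas, $\beta>0$ is any sufficiently small constant, and $n$ is large in terms of $\beta$.

**Lemma 5.3.** *Fix $p_1,\dots,p_m$ satisfying (14). With probability at least $1-e^{-n}$ over the other target points, the integral of $\prod_{i<j}\psi(t_{ij}(\xi))$ over all $\xi\in\mathcal H$ with $|\xi|\le L^2$ that are not nearly linear is at most $n^{-dn/2-\gamma n/4}$.*

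**Lemma 5.4.** *If (14) holds, the integral of $|\varphi|$ over all nearly linear $\xi\in\mathcal H\setminus\mathcal K$ with $|\xi|\le L^2$ is $o(Z)$, uniformly in $\mathbf p$.*

**Proposition 5.5.** *For every $\eta\in(0,\kappa]$ there are $\beta,c'>0$ such that the following holds for large $n$. With probability at least $1-e^{-c'n}$ over $\mathbf p$, there is a graph for which $(\mathbf p,A,1)$ is $\eta$-admissible and $|\nabla V(\mathbf p)|\le e^{-\beta n/2}$.*

*Proof.* Take $\beta$ small enough for Lemmas 5.3 and 5.4, with $(d+1)\beta<\eta^2/9$. The event $W_1(\mu_n,\mu)>\eta$ has exponentially small probability, by Hoeffding's inequality applied to a finite net of Lipschitz functions. Fix a target outside this event for which the conclusions of Lemmas 5.2 and 5.3 hold. Probabilities now refer to the graph.

With $h=\dim\mathcal H\le dn$, Fourier inversion gives
$$\mathbb E\,e^{-L^2|Y|^2/2}=(2\pi L^2)^{-h/2}\int_{\mathcal H}\varphi(\xi)\,e^{-|\xi|^2/(2L^2)}\,d\xi .$$
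On $\mathcal K$ we have $|\xi|^2\le Cn$ by (11), so the Gaussian factor is $1-o(1)$. By Lemma 5.1, $\mathcal K$ contributes at least $cZ$ to the integral. By (12) and Lemmas 5.1, 5.3 and 5.4, the rest of the ball $|\xi|\le L^2$ contributes $o(Z)$. The exterior of that ball changes the right side by at most $2^{dn}e^{-L^2/4}$. Hence
$$\mathbb P\big(|Y|\le L^{-1/2}\big)\ge\mathbb E\,e^{-L^2|Y|^2/2}-e^{-L/2}\ge e^{-(d+1)\beta n^2}. \tag{16}$$

By (7), $\mathbb P(\|A-Q\|>\eta n)\le2\cdot9^ne^{-\eta^2n^2/9}$, which is smaller than (16). So some graph has both $|Y|\le L^{-1/2}$ and $\|A-Q\|\le\eta n$. The remaining admissibility condition follows from $((A-Q)\mathbf p)_i=Y_i-q_{ii}p_i$. ∎

We can now state the main result.

**Theorem 5.6.** *Let $d\ge2$ and let $\mu$ satisfy Assumption 3.1. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, a target $\mathbf p$ drawn from $\mu^n$ has the following property with probability at least $1-e^{-cn}$. There is a simple undirected graph on $\mathcal V$ for which system (1) with $f=1$ has an almost globally asymptotically stable formation of equilibria $\mathcal M(\mathbf p^*)$, and*
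$$\max_i|p_i^*-p_i|\le e^{-cn}.$$

*Proof.* Apply Proposition 5.5 with $\eta=\eta_0$, and then Theorem 4.3. ∎

The next theorem shows that only the constant in the exponent can be improved.

**Theorem 5.7.** *Let $f=1$ and $b>1/(2d-2)$. The probability that some graph on $\mathcal V$ has an almost globally asymptotically stable formation $\mathcal M(\mathbf p^*)$ with $\|\mathbf p^*-\mathbf p\|_\infty\le2^{-bn}$ tends to zero.*

*Proof.* Each graph has at most one almost globally attracting formation. The group $O(d)$ is covered by $C\varepsilon^{-d(d-1)/2}$ balls of radius $\varepsilon$. So the targets within $\varepsilon$ of a given formation have probability at most $C^n\varepsilon^{(d-1)n-d(d-1)/2}$. Put $\varepsilon=2^{-bn}$ and sum over the $2^{n(n-1)/2}$ graphs. ∎

**Remark 5.8.** The graphs of Theorem 5.6 have a number of links of order $n^2$. This is unavoidable at exponential accuracy. There are only $e^{o(n^2)}$ graphs with $o(n^2)$ links, and the same count excludes them.

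## 6 Exact formation with a common gain

A gain fixed in advance reaches a random target exactly with probability zero, since there are finitely many graphs. We now remove the remaining error by an exponentially small change of $f$. This requires the graph to be infinitesimally rigid at the target, with a quantitative bound.

**Lemma 6.1.** *For small $\eta$, large $n$ and an $\eta$-admissible triple, every $v\in\mathcal H$ tangent at $\mathbf p$ satisfies*
$$\Delta:=\sum_{\{i,j\}\in\mathcal E}t_{ij}(v)^2\ge c|v|^2.$$

*Proof.* By (5) and admissibility, each agent has at least $|(A\mathbf p)_i|\ge c_2n$ neighbors, where $c_2=\delta\kappa/8$. By (2) there is $s>0$ such that every band $\{|e\cdot x|\le2s\}$, $|e|=1$, has $\mu$-mass at most $c_2/4$. For $\eta\le c_2s/4$, every band $\{|e\cdot x|\le s\}$ then contains at most $c_2n/2$ target points. Therefore
$$cn|v_i|^2\le\sum_{j\in\mathcal N_i}(v_i\cdot p_j)^2\le2\Delta+2|v|^2.$$

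Next, $t_{ii}(v)=0$, and $t_{ij}(v)^2$ is a sum of $4d^2$ products $y_iz_j$ with $\|y\|_\infty\|z\|_\infty\le\|v\|_\infty^2$. Hence
$$\Big|\sum_{i<j}(A_{ij}-q_{ij})t_{ij}(v)^2\Big|\le C\eta n^2\|v\|_\infty^2\le C\eta n(\Delta+|v|^2).$$
By (4) and (11), $\Delta\ge cn|v|^2-C\eta n(\Delta+|v|^2)$. This gives the claim for small $\eta$. ∎

**Theorem 6.2.** *Let $d\ge2$ and let $\mu$ satisfy Assumption 3.1. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, a target $\mathbf p$ drawn from $\mu^n$ has the following property with probability at least $1-e^{-cn}$. There are a simple undirected graph on $\mathcal V$ and a polynomial $f$, both depending on $\mathbf p$, with $\|f-1\|_{C^1[-1,1]}\le e^{-cn}$, such that $\mathcal M(\mathbf p)$ is an almost globally asymptotically stable set of equilibria of (1).*

*Proof.* Fix $\eta\le\eta_0$ small enough for Lemma 6.1, and take the graph of Proposition 5.5. Let $\mathcal T$ be the space of tangent vectors at $\mathbf p$ that lie in $\mathcal H$. The map $v\mapsto(t_{ij}(v))_{\{i,j\}\in\mathcal E}$ on $\mathcal T$ has the adjoint
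$$s\mapsto\Big((I-p_ip_i^\top)\sum_{j\in\mathcal N_i}s_{ij}p_j\Big)_{i\in\mathcal V}.$$
By Lemma 6.1, this adjoint maps onto $\mathcal T$ and has a right inverse of norm at most $C$. The gradient for the unit gain lies in $\mathcal T$. So there are numbers $s_{ij}=s_{ji}$ with $|s_{ij}|\le Ce^{-\beta n/2}$ and
$$(I-p_ip_i^\top)\sum_{j\in\mathcal N_i}(1+s_{ij})p_j=0,\qquad i\in\mathcal V. \tag{17}$$

Put $\tau=e^{-\beta n/4}$. Of two distinct pairs of agents, the first contains an agent that is not in the second. Condition on all other target points and apply (2). It follows that, except with probability $Cn^4\tau^{1/3}$, the numbers $p_i\cdot p_j$, $i<j$, are more than $\tau$ apart.

Take a smooth $\chi_0$ supported in $(-1/2,1/2)$ with $\chi_0(0)=1$. The function
$$f_0(x)=1+\sum_{\{i,j\}\in\mathcal E}s_{ij}\,\chi_0\Big(\frac{x-p_i\cdot p_j}{\tau}\Big)$$
equals $1+s_{ij}$ at $p_i\cdot p_j$ for each link, and $\|f_0-1\|_{C^1}\le Ce^{-\beta n/4}$. Approximate $f_0$ in $C^1$ by polynomials, and restore these finitely many values by Lagrange interpolation. The corrections tend to zero in $C^1$, so some polynomial $f$ has both properties.

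The triple $(\mathbf p,A,f)$ is $\eta_0$-admissible, and its gradient at $\mathbf p$ vanishes by (17). Theorem 4.3 gives $\mathbf p^*=\mathbf p$. ∎

**Remark 6.3.** The hemisphere condition cannot be dropped from Theorem 5.6 or 6.2. Consider distinct points in an open hemisphere, a positive gain and a graph with at least one link. Project the non-isolated agents centrally onto a hyperplane, and let $i$ be a vertex of their convex hull. There is $e$ with $e\cdot\Gamma_i=0$ and $e\cdot\Gamma_j>0$ for all $j\in\mathcal N_i$. Thus $e\cdot\dot\Gamma_i<0$, and the state is not an equilibrium. If a bounded density vanishes on an open hemisphere, then with probability tending to one every state within $e^{-cn}$ of the target is of this kind.

## 7 Conclusions

For large groups, the choice of an unweighted graph is enough to steer the sign-reversed consensus protocol, from almost all initial states, to within exponentially small distance of a typical target. Here a typical target is a sample from any bounded density not confined to a hemisphere. One common gain function, exponentially close to the unit gain, makes the formation exact.

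Two questions are not settled. The best exponent on $\mathcal S^2$ lies between the unoptimized constant of Theorem 5.6 and the counting bound $(\log2)/4$. Also, the proof gives no efficient way to find an exponentially accurate graph. The explicit design of Corollary 4.4 guarantees only a root mean square error of order $n^{-1/2}$.

## Appendix A: Proofs

The constants $c,C$ below do not depend on $\beta$.

### A.1 Proof of Lemma 5.1

Index the pairs $i<j$ by $e$. For $|t|\le\rho$,
$$\log\varphi_e(t)=-\tfrac12q_e(1-q_e)t^2+\mathrm i\,b_et^3+b'_et^4+O(|t|^5),$$
with bounded real coefficients $b_e,b'_e$. Put
$$U=\tfrac12\sum_eq_e(1-q_e)t_e^2,\qquad \Theta=\sum_eb_et_e^3,\qquad \Xi=\sum_eb'_et_e^4.$$
Let $\mathbb E$ refer to the Gaussian density $e^{-U}/Z_0$ on $\mathcal H$. By (11), $Z_0\ge n^{-dn/2}$ and each $t_e$ has variance at most $C/n$. Hence $\mathcal K$ has probability $1-o(1)$, $\mathbb E\sum|t_e|^5\to0$, and $|\mathbb E\Xi|\le C$.

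In coordinates that make the Gaussian standard, the map $\xi\mapsto(t_e)$ has bounded norm. In these coordinates,
$$|\nabla\Xi|^2\le C\sum t_e^6,\qquad |\nabla\Theta|^2\le C\sum t_e^4,\qquad \|\nabla^2\Theta\|\le C\max|t_e|.$$
Lemma 2.2(a) gives $\operatorname{Var}\Xi\to0$ and $\operatorname{Var}\Theta\le C$. Also
$$\mathbb E|\nabla\Theta|^4\le Cn^2\sum\mathbb Et_e^8\le C,\qquad \mathbb E\|\nabla^2\Theta\|^4\le C\Big(\sum\mathbb Et_e^8\Big)^{1/2}\to0.$$
The variable $\Theta$ is centered. If $\operatorname{Var}\Theta\le1$, then $\mathbb E\cos\Theta\ge1/2$. Otherwise Lemma 2.2(b) gives $\mathbb E\cos\Theta=e^{-\operatorname{Var}\Theta/2}+o(1)$. In both cases $\mathbb E\cos\Theta\ge c$.

Let $\Lambda=\mathbf 1_{\mathcal K}|\varphi|e^{U}$, so that $Z=Z_0\mathbb E\Lambda$. The estimates above show that $\Lambda-e^{\mathbb E\Xi}\to0$ in probability. We check that $\Lambda$ is uniformly integrable.

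The probability density $|\varphi|/Z$ on the convex set $\mathcal K$ is even. By (11) and the choice of $\rho$, it satisfies Lemma 2.2(a) with $b=cn$. Applying that inequality to $t_e$ and then to $t_e^2$ shows that $\sum t_e^4$ has bounded mean under this density. Since $\Lambda\le\exp(C\sum t_e^4)$, Markov's inequality under this density gives
$$\mathbb E[\Lambda\mathbf 1_{\Lambda>s}]\le\frac{C}{\log s}\,\mathbb E\Lambda,\qquad s>1.$$
One large fixed $s$ yields $\mathbb E\Lambda\le2s$, and uniform integrability follows. Consequently
$$Z=Z_0\big(e^{\mathbb E\Xi}+o(1)\big),\qquad \int_{\mathcal K}\operatorname{Re}\varphi=Z_0\big(e^{\mathbb E\Xi}\,\mathbb E\cos\Theta+o(1)\big).$$
Both claims follow. ∎

### A.2 Proof of Lemma 5.2

For $|\zeta|\ge1$ and $0<s<1$, the set $\{y\in[-1,1]:\|\,|\zeta|y\,\|_{\mathbb T}\le s\}$ has length at most $Cs$. By (2), the probability that $\|\zeta\cdot p_u\|_{\mathbb T}\le s$ for at least half of the indices $u\le m$ is at most $2^m(Cs^{1/3})^{m/2}$.

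The shell $1\le|\zeta|\le e^m$ has an $s/2$-net with at most $(Ce^m/s)^d$ points. For a small constant $s$, the union bound over the net is below $e^{-m}$. Outside this event, every $\zeta$ in the shell has $\|\zeta\cdot p_u\|_{\mathbb T}\ge s/2$ for at least half of the indices. This proves (14) on the shell. For $|\zeta|\le1$ we have $\|P\zeta\|_{\mathbb T}=|P\zeta|$, and (14) follows by scaling. ∎

### A.3 Proof of Lemma 5.3

For $w\in\mathbb R^m$ let $\Psi(w)=\prod_u\psi(w_u)$. This is the characteristic function of a vector $k\in\{0,\pm1\}^m$ with independent symmetric entries of variance $\theta$. Denote the law of that vector by $\nu_0$.

The function $\chi(\zeta)=\prod_{l=1}^d(1-|\zeta_l|/(4L^2))_+$ has a nonnegative Fourier transform. It is at least $2^{-d}$ for $|\zeta|\le2L^2$. Define
$$G(w)=\int_{\mathbb R^d}\Psi(w+P\zeta)\chi(\zeta)\,d\zeta=\sum_k\nu(k)e^{\mathrm ik\cdot w},\qquad \nu(k)=\nu_0(k)\hat\chi(P^\top k)\ge0.$$
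For the matrix $X\in\mathbb R^{m\times d}$ with rows $\xi_1^\top,\dots,\xi_m^\top$, put
$$g(X)=\int G(Xx)\,d\sigma(x).$$
Up to a constant, $g(X)$ bounds the expected factor contributed by one further agent. We bound $g$ first pointwise and then in integral.

*Step 1: a bound for $G$.* Let $N(w)$ be the minimum of $\|w+P\zeta\|_{\mathbb T}$ over the support of $\chi$, attained at $\zeta_0$. On that support, the triangle inequality gives $\|P(\zeta-\zeta_0)\|_{\mathbb T}\le2\|w+P\zeta\|_{\mathbb T}$. Hence
$$\|w+P\zeta\|_{\mathbb T}^2\ge\tfrac12N(w)^2+\tfrac18\|P(\zeta-\zeta_0)\|_{\mathbb T}^2.$$
By (12) and (14), for small $\beta$,
$$G(w)\le C\big(m^{-d/2}+L^{2d}e^{-cm}\big)e^{-aN(w)^2/2}\le Cn^{-d/2}e^{-aN(w)^2/2}. \tag{18}$$
In particular, the total mass $G(0)$ of $\nu$ is at most one.

*Step 2: if $\xi$ is not nearly linear, then*
$$g(X)\le Cn^{-d/2-\gamma}. \tag{19}$$
Let $\mathcal B=\{x\in\mathcal S:N(Xx)\le\log n\}$, a compact set. By (18), it suffices to show that $\sigma(\mathcal B)\ge n^{-\gamma}$ implies (15).

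The measure $\sigma*\sigma$ has a density proportional to $|y|^{-1}(4-|y|^2)^{(d-3)/2}$ on $|y|<2$, which lies in $L^{3/2}(\mathbb R^d)$. By Hölder's inequality,
$$\sigma(\mathcal B)^2\le(\sigma*\sigma)(\mathcal B+\mathcal B)\le C\operatorname{vol}(\mathcal B+\mathcal B)^{1/3}.$$
Fix a coordinate vector $e$. By Fubini's theorem, some line parallel to $e$ meets $\mathcal B+\mathcal B$ in length at least $cn^{-6\gamma}$. So the compact symmetric set
$$J=\{s:se\in\mathcal B+\mathcal B-\mathcal B-\mathcal B\}\subset[-4,4]$$
has length at least $cn^{-6\gamma}$.

Let $\tau=\max J\ge cn^{-6\gamma}$. By Lemma 2.2(d), the sums of $l$ elements of $J$ cover $\mathbb R/\tau\mathbb Z$ for some $l\le Cn^{6\gamma}$. Adding at most $l+1/\tau$ copies of $\pm\tau$, we write every $s\in[0,1]$ as a sum of at most $Cn^{6\gamma}$ elements of $J$.

Put $w=Xe$. Summing, with signs, the minimizers in the definition of $N$, we obtain $\zeta(s)$ for $s\in[0,1]$ with $\zeta(0)=0$, $|\zeta(s)|\le CnL^2$ and
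$$\|sw+P\zeta(s)\|_{\mathbb T}\le\varrho:=Cn^{6\gamma}\log n.$$
Apply (14) to second differences, which is allowed for small $\beta$. Since $\varrho^2=o(m)$,
$$\big|\zeta(s)+\zeta(s')-2\zeta\big(\tfrac{s+s'}2\big)\big|\le C\varrho/\sqrt m.$$
The bounded function $\tilde\zeta(s)=\zeta(s)-s\zeta(1)$ satisfies the same inequality and vanishes at $0$ and $1$. Every $s\in[0,1]$ is the midpoint of an endpoint and another point of $[0,1]$. Thus $2\sup|\tilde\zeta|\le\sup|\tilde\zeta|+C\varrho/\sqrt m$, and so
$$\|s(w+P\zeta(1))\|_{\mathbb T}\le C\varrho,\qquad 0\le s\le1.$$
Square and integrate, using $\int_0^1\|sy\|_{\mathbb T}^2\,ds\ge c\min\{1,y^2\}$. This gives
$$\sum_{u\le m}\min\{1,(w_u+\zeta(1)\cdot p_u)^2\}\le C\varrho^2.$$
Do this for all $d$ coordinate vectors, and let the vectors $-\zeta(1)$ be the rows of $T$. As $12\gamma<1/2$, we obtain (15).

*Step 3: for every orthogonal projection $\Pi$ of rank $s$ in $\mathbb R^m$,*
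$$\nu\{k:|\Pi k|\le1\}\le Ce^{-cs}. \tag{20}$$
Let $y$ be a centered Gaussian vector with covariance $b\Pi$, where $b=\min\{1,c_1/8\}$. The left side of (20) is at most
$$e^{b/2}\sum_k\nu(k)e^{-b|\Pi k|^2/2}=e^{b/2}\int\mathbb E\Psi(y+P\zeta)\,\chi(\zeta)\,d\zeta.$$
For $|\zeta|\le1$, expanding $\Psi$ and using Lemma 2.2(c) gives
$$\mathbb E\Psi(y+P\zeta)\le\sum_k\nu_0(k)e^{-b|\Pi k|^2/2}\le Ce^{-cs}.$$
For $|\zeta|>1$ in the support of $\chi$, (14) gives $\|y+P\zeta\|_{\mathbb T}^2\ge c_1m/2-|y|^2$. Therefore
$$\mathbb E\Psi(y+P\zeta)\le e^{-ac_1m/2}(1-2ab)^{-s/2}\le e^{-ac_1m/4}.$$
The support has volume $CL^{2d}$. For small $\beta$ this part contributes at most $e^{-cm}\le e^{-cs}$, which proves (20).

*Step 4: an integral bound.* We claim that
$$\int_{|X|\le2L^2}g(X)^{2rm}\,dX\le C^m. \tag{21}$$
The Fourier transform of $\sigma$ satisfies $|\hat\sigma(y)|\le\min\{1,C|y|^{-1/2}\}$. So $H=|\hat\sigma|^r$ is at most one and is integrable on $\mathbb R^d$. We have $g(X)=\sum_k\nu(k)\hat\sigma(X^\top k)$, and $\nu$ has mass at most one. Hölder's inequality gives $g(X)^r\le\sum_k\nu(k)H(X^\top k)$, and hence
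$$g(X)^{2rm}\le\sum_{k_1,\dots,k_{2m}}\ \prod_{j=1}^{2m}\nu(k_j)H(X^\top k_j).$$

Read a sequence $k_1,\dots,k_{2m}$ in order. Select $k_j$ if its distance from the span of the previously selected vectors exceeds one, and reject it otherwise. Suppose exactly $m-s$ vectors are selected. Complete them by an orthonormal basis of their orthogonal complement, to form the rows of a matrix $M$ with $|\det M|\ge1$. The substitution $X\mapsto MX$ shows that
$$\int_{|X|\le2L^2}\prod_jH(X^\top k_j)\,dX\le C^m(4L^2)^{ds}.$$

Such a sequence has at least $m$ rejected terms. At each of them, the current span has codimension at least $s$. Fix the rejected positions, in at most $4^m$ ways, and sum over the terms in reverse order using (20). The total $\nu^{\otimes2m}$-mass of these sequences is at most $4^m(Ce^{-cs})^m$. The integral in (21) is therefore at most
$$C^m\sum_{s\ge0}\big((4L^2)^de^{-cm}\big)^s,$$
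which proves (21) for small $\beta$.

*Step 5: conclusion.* Let $I$ be the integral in the lemma. Its integrand and the property (15) are invariant under translation by $\mathcal R$. Thicken the domain by the unit ball of $\mathcal R$. Up to a constant, this bounds $I$ by the integral over all $\xi\in(\mathbb R^d)^n$ with $|\xi|\le2L^2$ that are not nearly linear.

Keep only the factors $\psi(t_{uj})$ with $u\le m<j$. Their product is $\prod_{j>m}\Psi(Xp_j+P\xi_j)$. Integrating over these $\xi_j$ gives
$$I\le C^n\int_{\mathcal D}\prod_{j>m}G(Xp_j)\,dX,$$
where $\mathcal D$ is the set of $X$ with $|X|\le2L^2$ for which (15) fails for every $T$. Neither $\mathcal D$ nor $G$ depends on $p_{m+1},\dots,p_n$. Since these points are independent and $\mu\le C\sigma$, the bounds (19), (21) and (13) give
$$\mathbb EI\le C^n\int_{\mathcal D}g^{\,n-m}\le C^nn^{-(d/2+\gamma)(n-m-2rm)}\le C^nn^{-(d+\gamma)n/2}.$$
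Markov's inequality completes the proof. ∎

### A.4 Proof of Lemma 5.4

Let $\varepsilon>0$ be a small constant, chosen before $\beta$. The constants $c,C$ do not depend on it. By (12), the frequencies with $\sum_{i<j}\|t_{ij}\|_{\mathbb T}^2\ge\varepsilon n^2$ contribute at most $(2L^2)^{dn}e^{-a\varepsilon n^2}$. This is $o(Z)$ when $2d\beta<a\varepsilon$. Take any other $\xi$ in the domain, with $T$ as in (15).

*Step 1: after subtracting an infinitesimal rotation, most $\xi_i$ are small.* All but $\sqrt n$ indices $u\le m$ have $|Tp_u|\le L^2+1$. By (14), these indices satisfy $\sum(e\cdot p_u)^2\ge c_1m-\sqrt n$ for every unit vector $e$. Hence $|T|\le CL^2$. For small $\beta$, all vectors to which we apply (14) below thus have norm at most $e^m$.

Put $\zeta_i=\xi_i+T^\top p_i$. Then $t_{iu}=\zeta_i\cdot p_u+(\xi_u-Tp_u)\cdot p_i$. By (14) and (15),
$$c_1m\min\{1,|\zeta_i|^2\}\le2\sum_{u\le m,\,u\ne i}\|t_{iu}\|_{\mathbb T}^2+C\sqrt n.$$
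Summing over $i$ gives $\sum_i\min\{1,|\zeta_i|^2\}\le C\varepsilon n$.

Since $(T+T^\top)p_u=\zeta_u-(\xi_u-Tp_u)$, each row $\zeta$ of $T+T^\top$ has $\|P\zeta\|_{\mathbb T}^2\le C\varepsilon n$. By (14), $|T+T^\top|^2\le C\varepsilon$. Therefore
$$\xi'_i:=\xi_i-\tfrac12(T-T^\top)p_i=\zeta_i-\tfrac12(T+T^\top)p_i$$
satisfies $\sum_i\min\{1,|\xi_i'|^2\}\le C\varepsilon n$. It also satisfies $t_{ij}(\xi')=t_{ij}(\xi)$.

*Step 2: comparison with $\mathcal K$.* Let $\mathcal I=\{i:|\xi_i'|>\rho/2\}$ have $k$ elements. Then $k\le C\varepsilon n$, and $k\ge1$ because $\xi\notin\mathcal K$. For $i\in\mathcal I$ let $z_i$ be a nearest point of $n^{-1}\mathbb Z^d$ to $\xi_i'$, and put $z_i=0$ otherwise. The family $\xi''=\xi'-z$ has $\|\xi''\|_\infty\le\rho/2$ and $|\xi''|^2\le C\varepsilon n$.

Pairs disjoint from $\mathcal I$ give the same factors in $\varphi(\xi)$ and $\varphi(\xi'')$. For $i\in\mathcal I$ and small $\varepsilon$, (14) applied to $\xi_i'$ gives
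$$\sum_{u\le m,\,u\notin\mathcal I}\|t_{iu}(\xi)\|_{\mathbb T}^2\ge\tfrac12\big(c_1m\rho^2/4-\pi^2k\big)-|\xi''|^2\ge cn.$$
On the other hand,
$$\sum_{j\ne i}t_{ij}(\xi'')^2\le2n|\xi_i''|^2+2|\xi''|^2\le C\varepsilon n.$$
Use (12) for $\xi$, and $|\varphi_{ij}(t)|\ge e^{-t^2}$ for $\xi''$. For small $\varepsilon$ we obtain
$$|\varphi(\xi)|\le e^{-cnk}|\varphi(\xi'')|=e^{-cnk}|\varphi(\xi-z_{\mathcal H})|,$$
where $z_{\mathcal H}$ is the projection of $z$ onto $\mathcal H$. Moreover, $\xi-z_{\mathcal H}\in\mathcal K$.

For a given $k$ there are at most $n^k(CnL^2)^{dk}$ possible families $z$. The integral over the frequencies under consideration is thus at most
$$Z\sum_{k\ge1}\big(n(CnL^2)^de^{-cn}\big)^k,$$
which is $o(Z)$ for small $\beta$. ∎
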